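\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{hypothesis}[theorem]{Induction Hypothesis}
\newtheorem*{theorem*}{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Emergence in SGD learning of shallow neural networks:\\ a short pathwise proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Nichani, Wu and Lee showed that online stochastic gradient descent (SGD) on a two-layer network recovers the orthogonal neurons of a wide teacher network one at a time, each at an explicit time determined by the initialization. Their theorem covers even activations with information exponent above two, and allows both the teacher width and the condition number to diverge. We give a short, self-contained proof of it. The training samples enter through a single concentration bound, valid on all time intervals at once. The rest of the dynamics is handled deterministically, by integrating a scalar differential inequality in both directions and applying one comparison lemma. No separate analysis of gradient flow is needed. The argument also weakens the assumptions on the student width, the learning rate and the target accuracy.
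\end{abstract}

\section{Introduction}

When online SGD learns a Gaussian single-index model with a high information exponent, the loss stays flat for a time polynomial in the dimension and then falls abruptly \cite{BGJ21}. It has been proposed that smooth neural scaling laws arise when many such drops, occurring at different times, are added up \cite{MLGT23}. Ren, Nichani, Wu and Lee \cite{RNWL25} made this rigorous for the target
\[
f_*(x)=\sum_{p=1}^P a_p\,\sigma(\ip{e_p}{x}),\qquad x\sim\mathcal N(0,I_d),
\]
with orthonormal directions $e_p$. Their main theorem locates each drop up to a factor $1+o(1)$, and their scaling laws are derived from it.

The mechanism is easy to describe. Each student--teacher overlap follows an ODE that blows up in finite time, and the first overlap to blow up removes its student and its teacher from the competition. The proof in \cite{RNWL25} is nevertheless long, for three reasons.

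\begin{itemize}[leftmargin=*]
\item \textbf{State-dependent noise.} The proof follows squared overlaps and squared norms, whose noise depends on their current size. Growth is therefore cut into stages, one of which is repeated $\log\log d$ times. Seven stochastic induction lemmas carry the estimates from gradient flow over to SGD.
\item \textbf{Close races.} The winner of each round leads by a factor of only $1+o(1)$. The losing overlaps are divided into blocks, which are controlled through three different gaps at initialization.
\item \textbf{Imperfect deflation.} A fitted student cancels its teacher only approximately. What is left keeps acting on the other students until the weakest direction has been learned.
\end{itemize}

\subsection{Our Contributions}

We reprove the main theorem of \cite{RNWL25} under weaker hypotheses, without using any lemma of that paper.

\begin{theorem*}[Informal]
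Suppose that $\sigma$ is even with information exponent $2I>2$ and that $d$ is polynomially large in the other parameters. With $m\asymp P_*+\log P$ student neurons, online SGD learns $P_*$ teacher directions in the order given by a greedy matching of the initial overlaps. The $p$-th of them is learned at step $(1\pm o(1))T_p$, where $T_p$ is the blow-up time of a scalar ODE.
\end{theorem*}

Three changes account for the shorter proof.

\begin{itemize}[leftmargin=*]
\item \textit{One noise estimate.} We follow signed overlaps and logarithms of norms. All of these have bounded noise, so one martingale inequality controls all of them on every time interval. A single integration then takes a winning overlap from $d^{-1/2}$ to $1/2$.
\item \textit{One gap and one bound for the losers.} A leave-one-out argument shows that each greedy choice beats all its competitors by the same factor. One integral inequality then bounds every losing overlap, and also shows that no winner arrives early.
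\item \textit{One lemma for all fast motion.} Convergence of directions, convergence of norms and deflation all follow from the same deterministic comparison lemma.
\end{itemize}

We keep several ideas from earlier work. The invariant that we maintain (large neurons are aligned, and losing overlaps are small) comes from \cite{RNWL25}. So does the idea of charging the growth of a norm to the motion of its direction. Greedy maximum selection is due to \cite{BGP24}, and deflation by gradient dynamics was analyzed in \cite{GRWZ21}. Treating the accumulated noise as a small shift of the initial overlap goes back to \cite{BGJ21}.

\paragraph{Organization.}
Section~\ref{sec:setting} states the theorem and Section~\ref{sec:overview} explains the argument. Appendix~\ref{app:related} discusses related work. The complete proof is in Appendices~\ref{app:init} and~\ref{app:sgd}.

\section{Problem Setting and Main Results}\label{sec:setting}

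\subsection{Setting and Algorithm}

\paragraph{Architecture.}
The teacher is the function $f_*$ above, with $a_1\ge\dots\ge a_P\ge0$ and $\|a\|_2=1$. The activation satisfies the assumption of \cite{RNWL25}.

\begin{assumption}[Link function]\label{ass:link}
In the orthonormal Hermite basis, $\sigma=\sum_{i\ge I}\hat\sigma_{2i}h_{2i}$, where $I\ge2$ and $\hat\sigma_{2I}\ge c_\sigma>0$. In Gaussian $L^2$, $\|\sigma\|=1$ and $\|\sigma'\|,\|\sigma''\|\le C_\sigma$. Both $|\sigma(z)|$ and $|\sigma'(z)|$ are at most a constant times $(1+z^2)^{Q/2}$.
\end{assumption}

The student has parameters $v_1,\dots,v_m\in\R^d$ and computes
\[
f(x)=\sum_{k=1}^m r_k\,\sigma(\ip{u_k}{x}),\qquad r_k=\|v_k\|^2,\quad u_k=v_k/\|v_k\|.
\]
We write $u_{kq}=\ip{u_k}{e_q}$ for the overlaps and $\Loss=\frac12\E(f_*-f)^2$ for the population loss.

\paragraph{Algorithm.}
Initially the $v_k$ are independent and uniform on the sphere of radius $\sigma_0$. Each step draws a fresh Gaussian sample $x$ and subtracts $\eta\nabla_{v_k}\frac12(f_*(x)-f(x))^2$ from every $v_k$.

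\paragraph{Greedy maximum selection.}
Consider the $m\times P$ matrix of \emph{scores} $a_qu_{kq}^{2I-2}(0)$. In round $p=1,\dots,P_*$, select the largest entry still available, and delete its row and its column. Number the students so that the entry selected in round $p$ is $(p,\pi(p))$.

\subsection{Complexity of SGD Learning}

\begin{theorem}[Main theorem for online SGD]\label{thm:main}
Let Assumption~\ref{ass:link} hold and fix $C'\ge I+1$. Let $C$ and $K$ be large enough in terms of $\sigma$ and $C'$, and let $d$ be large enough in terms of these. Put $\sigma_0=d^{-C}$ and $\sigma_1^2=d^{-C'}$. Let $P_*\in[P]$ with $a_*:=a_{P_*}>0$, let $\delta\in(0,1)$, and let $0<\Delta\le\delta/(mP^2)$. Suppose that
\begin{gather}
d\ge\|a\|_1^4\,\Delta^{-8}a_*^{-4}\log^{8I}d,\qquad m\ge K\bigl(P_*+\log(2P/\delta)\bigr),\label{eq:hyp-d}\\
d^{1/4-I}\le\eps_D\le\frac1{d\log d},\qquad \eps_R\ge K\eps_D\log(1/\sigma_0^2),\label{eq:hyp-eps}\\
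0<\eta\le\eta_0:=\frac{a_*}{\|a\|_1^2\log^Cd}\,\min\bigl(\Delta^2d^{-I},\eps_D^2\bigr).\label{eq:hyp-eta}
\end{gather}
Define
\[
T_p=\frac1{4I(I-1)\hat\sigma_{2I}^2\,a_{\pi(p)}\,\eta\,u_{p,\pi(p)}^{2I-2}(0)},\qquad
T_{\max}=(1+\Delta/4)\max_{p\le P_*}T_p .
\]
With probability at least $1-\delta$, the following hold at every step $n\le T_{\max}$ and for every $p\le P_*$.
\begin{enumerate}[(a),leftmargin=*]
\item \textbf{(Unused neurons).} $r_k\le\sigma_1^2$ for all $k>P_*$.
\item \textbf{(Convergence).} If $n\ge(1+\Delta/4)T_p$, then $u_{p,\pi(p)}^2\ge1-\eps_D$ and $|r_p-a_{\pi(p)}|\le\eps_R$.
\item \textbf{(Sharp transition).} If $n\le(1-\Delta/256)T_p$, then $u_{p,\pi(p)}^2\le d^{-1/2}$ and $r_p\le\sigma_1^2$.
\item \textbf{(Loss value).} With sums over $p\le P_*$,
\[
1-\sum_{p:\,n\ge(1-\Delta/4)T_p}a_{\pi(p)}^2-O(\eps_D)\ \le\ 2\Loss\ \le\ 1-\sum_{p:\,n\ge(1+\Delta/4)T_p}a_{\pi(p)}^2+O(\eps_D).
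\]
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 2.1]{RNWL25}, as the following comparison shows.

\begin{itemize}[leftmargin=*]
\item That theorem takes $\Delta\simeq\delta/(mP\max(m,P))$, with a small implied constant, and imposes the same condition on $d$. It requires $m\gtrsim P_*\log(P_*/\delta)\vee\log(P/\delta)$ and
\[
\|a\|_1a_*^{-1}d^{1/4-I}\lesssim\eps_D\lesssim\Delta^6/(d\log^{4(I-1)}d).
\]
It has the same lower bound on $\eps_R$, and its bound on $\eta$ is smaller than $\eta_0$ by a factor of at least $mP/\delta$. In its regime $P\gg1$, these conditions imply ours. We do not need its upper bound on $\eps_R$ or its further condition on $m$.
\item Part (d) is printed there with $\Loss$ in place of $2\Loss$. This is a misprint: $\Loss\approx1/2$ at initialization, and the proof given there ends with the normalization used here.
\end{itemize}

\section{Overview of Proof Ideas}\label{sec:overview}

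\subsection{The Idealized Learning Dynamics}

Measure time by $t=\eta n$ and put $\beta=2I\hat\sigma_{2I}^2$. While the student network is small, each small overlap approximately solves $\dot u_{kq}=\beta a_qu_{kq}^{2I-1}$. Hence $u_{kq}^{2-2I}$ decreases at a constant rate, and reaches zero at a time inversely proportional to the score of $(k,q)$. For the entry selected in round $p$, this time is $\eta T_p$.

Soon afterwards student $p$ is aligned with its teacher, so the other overlaps in its row are small. It also cancels that teacher, so the other overlaps in its column stop growing. Both events occur before any of those overlaps blows up, because their scores are smaller by a factor $1+\Delta$.

\subsection{Online Stochastic Gradient Descent}

\paragraph{Noise.}
Over a time interval of length $z$, each quantity that we follow differs from the integral of its drift by at most $\nu\sqrt{z+\eta}$, where $\nu^2$ equals $\eta\|a\|_1^2$ up to logarithms. The two terms in \eqref{eq:hyp-eta} correspond to two uses of this bound. Over the whole run the noise is $o(\Delta d^{-1/2})$, which changes blow-up times by a factor $1+o(\Delta)$. Against a restoring force of rate $\gamma$, it causes a displacement of at most $O(\nu/\sqrt\gamma)$, which is within the target accuracy.

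\paragraph{Deflation.}
Suppose that student $l$ has fitted $e_l$. The remaining force on the overlap $u_{kl}$ of another student is governed by $\xi_{kl}=\ip{u_k}{u_l-e_l}$. Bounding $|\xi_{kl}|$ by $\|u_l-e_l\|$ would require $\eps_D$ to shrink with the condition number. Indeed, a bound $\eps_D\lesssim a_*^2\Delta^4/(d\log^{4(I-1)}d)$ appears among the conditions in the proof in \cite{RNWL25}, and the hypotheses stated there guarantee it only when $a_*\gtrsim\Delta$. We observe that $\xi_{kl}$ has a restoring drift of its own. The comparison lemma then gives $a_l|\xi_{kl}|=O(\|a\|_1/d)$, which suffices in the whole range.

\section{Conclusion}

The emergence times of \cite{RNWL25} follow from one estimate on the initialization, one estimate on the noise, and elementary calculus. Their derivation of scaling laws from these times is a separate step, which we have not revisited. Our proof uses $I\ge2$ to obtain finite-time blow-up, and uses the small initialization to keep a student negligible until it is aligned. It would be interesting to have an equally short treatment without either feature.

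\appendix

\section{Additional Related Works}\label{app:related}

\paragraph{Orthogonal teachers.}
Similar targets are learned by layer-wise training or with the correlation loss in \cite{OSSW24,RL24,SBH24}. The stochastic induction method used in \cite{RNWL25} comes from \cite{RL24}. More recently, \cite{YGG26} obtained greedy matching for gradient flow on diagonal tensors, in the limit of vanishing initialization at fixed dimension and width. The work \cite{ZXDF26} treats standard initialization, using a modified gradient flow and activations with low-order Hermite components. Neither result implies Theorem~\ref{thm:main}, and we know of no proof of the emergence theorem other than that of \cite{RNWL25}.

\paragraph{Pathwise methods.}
Controlling noise uniformly over time intervals and then arguing deterministically is the ODE method of stochastic approximation \cite{Ben99}. Lemma~\ref{lem:compare} is a version of the classical last-exit argument for reflected processes. Our integral inequalities are solved as in the Bihari--LaSalle lemma, which plays the same role in \cite{BGJ21}.

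\section{Structure of Gradient and Initialization}\label{app:init}

Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $\sigma$. For vectors, $O(\cdot)$ bounds the Euclidean norm. The symbol $o(\cdot)$ refers to $d\to\infty$ with $\sigma,C,C'$ fixed, uniformly in all other parameters. We set
\[
A=\|a\|_1\ge1,\quad \alpha=a_*(4\log d)^{1-I},\quad \beta=2I\hat\sigma_{2I}^2,\quad \eps=\eps_D/2,\quad L=\log(1/\sigma_0^2).
\]
By \eqref{eq:hyp-d}, we have $\delta\ge\Delta\ge d^{-1/8}$ and $A/a_*\le d^{1/4}$. In particular $\alpha\ge1/d$ and $mP\le\delta d$.

\subsection{Population and Per-sample Gradients}

Let $\phi(z)=\sum_{i\ge I}\hat\sigma_{2i}^2z^{2i}$ and $\psi=\phi'$. Then $\phi(1)=1$, $\psi(1)=\|\sigma'\|^2$ and $\psi'(1)=\|\sigma''\|^2$. The function $\psi$ is odd and increasing on $[-1,1]$, and for $0\le z\le1$,
\[
\phi(z)\le z^{2I},\quad 1-\phi(z)=O(1-z),\quad
1\le\frac{\psi(z)}{\beta z^{2I-1}}\le1+O(z^2),\quad \psi'(z)=O(z^{2I-2}).
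\]
We use these bounds without comment.

\begin{lemma}[Gradients]\label{lem:grad}
An SGD step has the form $v_k\leftarrow v_k+\eta\|v_k\|g_k$. Given the current state, $\E g_k=2R_ku_k+b_k$, where $b_k=V_k-\ip{V_k}{u_k}u_k$ and
\[
R_k=\sum_qa_q\phi(u_{kq})-\sum_lr_l\phi(\ip{u_k}{u_l}),\qquad
V_k=\sum_qa_q\psi(u_{kq})e_q-\sum_{l\ne k}r_l\psi(\ip{u_k}{u_l})u_l.
\]
If $\sum_lr_l\le3A$, then $\|\ip{g_k}{w}\|_{L^j}=O(Aj^{Q+1/2})$ for all unit vectors $w$ and all $j\ge2$.
\end{lemma}

\begin{proof}
Let $\Pi_k$ be the projection orthogonal to $u_k$. Differentiation gives
\[
g_k=\bigl(f_*(x)-f(x)\bigr)\bigl[2\sigma(\ip{u_k}{x})u_k+\sigma'(\ip{u_k}{x})\Pi_kx\bigr].
\]
For a unit vector $w$, the Hermite expansion and Gaussian integration by parts give
\[
\E\,\sigma(\ip wx)\sigma(\ip{u_k}x)=\phi(\ip{u_k}w),\qquad
\E\,\sigma(\ip wx)\sigma'(\ip{u_k}x)\Pi_kx=\psi(\ip{u_k}w)\Pi_kw .
\]
This yields the mean. For a standard Gaussian $Z$, the $L^j$ norms of $\sigma(Z)$ and $\sigma'(Z)$ are $O(j^{Q/2})$, and that of $Z$ is $O(j^{1/2})$. The moment bound follows from the inequalities of Minkowski and H\"older.
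\end{proof}

\subsection{Initialization}

Let $\mu_p$ be the score selected in round $p$.

\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-3\delta/4$, the following hold for all $p\le P_*$.
\begin{enumerate}[(a),leftmargin=*]
\item $u_{kq}^2(0)\le4\log d/d$ for all $k\in[m]$ and $q\in[P]$.
\item $\mu_p\ge a_qd^{1-I}$ for every column $q$ available in round $p$.
\item Every other entry available in round $p$ has score at most $\mu_p/(1+\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A coordinate $U$ of a uniform unit vector satisfies $\Pr(|U|\ge z)\le2e^{-dz^2/2}$ \cite{Bal97}. Thus (a) fails with probability at most $2mP/d^2\le\delta/8$.

The density of $U$ is proportional to $(1-z^2)^{(d-3)/2}$, and is at most $\sqrt{d/2\pi}\,e^{-(d-3)z^2/2}$. Hence $\Pr(U^2\ge1/d)\ge1/5$. By Hoeffding's inequality, outside an event of probability $Pe^{-m/50}\le\delta/8$, every column has at least $m/10\ge P_*$ entries with $u_{kq}^2(0)\ge1/d$. Fewer than $P_*$ rows are deleted before round $p$, so (b) follows.

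For (c), the same density bound shows that $\log|U|$ has density at most $\sqrt{2d/(\pi e(d-3))}\le1/2$. The ratio of two coordinates of one vector is Cauchy, so the logarithm of its absolute value has density at most $1/\pi$. Suppose that an available entry $(k,q)$ violates (c). There are two cases.
\begin{itemize}[leftmargin=*]
\item The selected entry lies in row $k$. Then the ratio of two scores in that row lies in $[(1+\Delta)^{-1},1]$. There are at most $mP^2$ such events.
\item The selected entry lies in another row. Then row $k$ is not selected in rounds $1,\dots,p$. So $\mu_p$ equals the $p$-th score $\mu_p^{(k)}$ selected from the matrix with row $k$ removed, and this is independent of $u_k(0)$. The score of $(k,q)$ lies in $[(1+\Delta)^{-1}\mu_p^{(k)},\mu_p^{(k)}]$. There are at most $mPP_*$ such events.
\end{itemize}
Each event confines one of the two logarithms above to an interval of length $\log(1+\Delta)/(2I-2)\le\Delta/2$, so it has probability at most $\Delta/4$. The total is at most $mP^2\Delta/2\le\delta/2$.
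\end{proof}

From now on we condition on such an initialization. We renumber the teachers so that $\pi(p)=p$, keeping the value of $a_*$. Since $\sigma$ is even, we may also choose the signs of the $e_p$ so that $u_{pp}(0)>0$. Apply (b) to the selected column, and to one of the $P_*$ strongest columns that is still available. Together with (a), this gives
\begin{equation}\label{eq:init}
u_{pp}(0)\ge d^{-1/2},\qquad \mu_p\ge a_*d^{1-I},\qquad a_p\ge\alpha\qquad(p\le P_*).
\end{equation}

\section{Online SGD Dynamics}\label{app:sgd}

The state at real time $t$ means the iterate with index $\lfloor t/\eta\rfloor$. Put
\[
S_p=\eta T_p=\frac1{(2I-2)\beta\mu_p},\qquad \bar S=\frac{d^{I-1}}\alpha,\qquad
\rho^2=\Bigl(\frac{512}\Delta\Bigr)^{1/(I-1)}\frac{4\log d}d .
\]
The $S_p$ increase with $p$, and $\eta T_{\max}=(1+\Delta/4)S_{P_*}\le\bar S$ by \eqref{eq:init}. Also $d^{-1/2}\le\rho\le d^{-1/4}=o(\Delta)$.

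\begin{hypothesis}\label{ih}
At time $t$:
\begin{enumerate}[(i),leftmargin=*]
\item $|u_{kq}|\le\rho$, unless $k=q\le P_*$ and $t>(1-\Delta/256)S_k$.
\item If $r_k>\sigma_1^2$, then $k\le P_*$, $u_{kk}\ge1-\eps$ and $r_k\le2a_k$.
\end{enumerate}
\end{hypothesis}

We call neuron $k$ \emph{large} if $r_k>\sigma_1^2$, and \emph{small} otherwise. Let $\tau$ be the first time at which the hypothesis fails, or $\eta T_{\max}$ if that is earlier. A first failure can only occur at a multiple of $\eta$. We will use the hypothesis on $[0,\tau)$ to prove that it holds at $\tau$.

\subsection{Preliminaries}

The next lemma is the only probabilistic statement about the samples. For $l\le P_*$ and $k\ne l$, let $\xi_{kl}=\ip{u_k}{u_l-e_l}$.

\begin{lemma}[Noise]\label{lem:noise}
There is a number $\nu$ with
\begin{equation}\label{eq:nu}
\nu^2\le\alpha\min(\Delta^2d^{-I},\eps^2)/\log d
\end{equation}
such that, with probability at least $1-\delta/4$, every $X\in\{u_{kq},\log r_k,\xi_{kl}\}$ satisfies
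\begin{equation}\label{eq:noise}
\Bigl|X(t)-X(s)-\int_s^tD[X]\Bigr|\le\nu\sqrt{t-s+\eta}\qquad\text{for all }0\le s\le t\le\tau .
\end{equation}
Here the \emph{drift} $D[X]$ is a step function on $[0,\tau)$, and
\begin{gather*}
D[u_{kq}]=\ip{b_k}{e_q}+O\bigl(\nu^2(1+d|u_{kq}|)\bigr),\qquad D[\log r_k]=4R_k+O(\nu^2d),\\
D[\xi_{kl}]=\ip{b_k}{u_l-e_l}+\ip{u_k}{b_l}+O(\nu^2d).
\end{gather*}
\end{lemma}

\begin{proof}
Set $g_k=0$ at steps $n$ with $\eta n\ge\tau$, a condition determined by the past. Before $\tau$ we have $\sum_lr_l\le3A$, so the moment bound of Lemma~\ref{lem:grad} holds at every step. The first-order terms of the three observables are
\[
\ip{\Pi_kg_k}{e_q},\qquad 2\ip{g_k}{u_k},\qquad \ip{\Pi_kg_k}{u_l-e_l}+\ip{u_k}{\Pi_lg_l}.
\]
Their conditional means are the main terms of the stated drifts. Let $\zeta_n$ be any one of these terms at step $n$, minus its conditional mean.

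Burkholder's inequality \cite{Bur88} states that martingale differences satisfy $\|\sum\zeta_n\|_{L^j}\le(j-1)\|(\sum\zeta_n^2)^{1/2}\|_{L^j}$ for $j\ge2$. With Minkowski's inequality, a sum of $N$ consecutive $\zeta_n$ therefore has $L^j$ norm $O(Aj^{Q+3/2}\sqrt N)$. Now use $\Pr(|Y|>e\|Y\|_{L^j})\le e^{-j}$, with $j$ a large multiple of $\log(1/\eta)$. The number of observables, coordinates and intervals of steps up to $\bar S/\eta$ is $\eta^{-O(1)}$. So, with probability at least $1-\eta\ge1-\delta/4$, we have for all of them
\[
\Bigl|\sum_{n_1\le n<n_2}\zeta_n\Bigr|\le M\sqrt{n_2-n_1},\qquad |\ip{g_k}{u_k}|\le M,\qquad |\ip{g_k}{e_i}|\le M .
\]
Here $M\asymp A\log^{Q+3/2}(1/\eta)$ with $M\ge A$, and $e_1,\dots,e_d$ is an orthonormal basis extending the teacher directions.

Let $\nu$ be a large constant times $M\sqrt\eta$. The function $\eta\log^{2Q+3}(1/\eta)$ is increasing on $(0,\eta_0]$, and $\log(1/\eta_0)=O(\log d)$. Hence $\nu^2=O(A^2\eta_0\log^{2Q+3}d)$, which gives \eqref{eq:nu} when $C\ge2Q+I+4$. In particular $\eta dM^2=o(1)$.

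Since $\|g_k\|^2\le dM^2$, one step multiplies $r_k$ by
\[
\|u_k+\eta g_k\|^2=1+2\eta\ip{g_k}{u_k}+O(\eta^2dM^2),
\]
and replaces $u_k$ by
\[
\frac{u_k+\eta g_k}{\|u_k+\eta g_k\|}=u_k+\eta\Pi_kg_k+O(\eta^2dM^2)\,u_k+O(\eta^2M)\,g_k,
\]
where the last two coefficients are scalars. Thus each observable changes by $\eta(D[X]+\zeta_n)$, with $D[X]$ of the stated form and $|D[X]|=O(M)$. Sum over the steps between $s$ and $t$. Replacing the sum of drifts by their integral costs $O(\eta M)$, and \eqref{eq:noise} follows.
\end{proof}

We work on this event, and \emph{everything below is deterministic}. The bound \eqref{eq:noise} is preserved if we negate $X$, or add a smooth function of time to it, and adjust the drift accordingly.

All errors will be measured by $E=A\rho^{2I}+\nu^2d\rho$. By \eqref{eq:hyp-d},
\[
A\rho^{2I}=O(A\Delta^{-2}d^{-I}\log^Id)=o(\alpha d^{1/4-I}),
\]
and $d^{1/4-I}\le\min(\eps_D,\Delta d^{1/2-I})$. Combining this with \eqref{eq:nu}, $\eps d\le1$ and $\rho^2=O(\log d/(\Delta d))$, we get
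\begin{equation}\label{eq:errors}
E+\nu^2d=o(\alpha\eps),\qquad E=o(\alpha\Delta d^{1/2-I}),\qquad \nu^2d\bar S=o(1).
\end{equation}
It follows that the noise and a drift error $O(E)$, accumulated over any subinterval of $[0,\tau]$, amount to at most
\begin{equation}\label{eq:omega}
\omega:=O(E\bar S)+\nu\sqrt{\bar S+\eta}=o(\Delta d^{-1/2}).
\end{equation}

Let $c_k=a_k\psi(u_{kk})$ for $k\le P_*$, so that $c_ku_{kk}\ge0$. For $k>P_*$, terms containing $c_k$ or $a_k\phi(u_{kk})$ are to be omitted. Let
\[
J_{kq}=r_qu_{qq}\psi(\ip{u_k}{u_q})\quad\text{if $q\ne k$ is the index of a large neuron,}
\]
and $J_{kq}=0$ otherwise. This term describes the cancellation of teacher $q$ by its student.

\begin{lemma}[Reduced drifts]\label{lem:drift}
On $[0,\tau)$,
\begin{align}
D[u_{kq}]&=a_q\psi(u_{kq})-J_{kq}-c_ku_{kk}u_{kq}+O(E+\nu^2d|u_{kq}|),\label{eq:Du}\\
D[\log r_k]&=4a_k\phi(u_{kk})-4r_k+O(E+\nu^2d),\label{eq:Dr}\\
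b_k&=c_k(e_k-u_{kk}u_k)+O(\alpha/d).\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
The small neurons have total weight at most $m\sigma_1^2\le d^{-I}\le\rho^{2I}$. A large neuron $l\ne k$ has $r_l\le2a_l$ and $\|u_l-e_l\|\le\sqrt{2\eps}\le\rho$. Hence $|\ip{u_k}{u_l}|\le2\rho$, and $|u_{lq}|\le\rho$ for $q\ne l$. Bounding the sums in Lemma~\ref{lem:grad} term by term gives
\begin{align*}
\ip{V_k}{e_q}&=a_q\psi(u_{kq})-J_{kq}+O(A\rho^{2I}),&\ip{V_k}{u_k}&=c_ku_{kk}+O(A\rho^{2I}),\\
R_k&=a_k\phi(u_{kk})-r_k+O(A\rho^{2I}),&V_k&=c_ke_k+O(A\rho^{2I-1}).
\end{align*}
Substitute these into Lemma~\ref{lem:noise}. For \eqref{eq:b}, note that $A\rho^{2I-1}\le E/\rho\le\alpha d^{1-I}\le\alpha/d$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Let $X$ satisfy \eqref{eq:noise} with bounded drift $D$, and let $X(t_0)\le x$.
\begin{enumerate}[(a),leftmargin=*]
\item If $X(t)>x$ for some $t\in[t_0,\tau]$, there is $s\in[t_0,t]$ such that $X>x$ on $(s,t]$ and
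\[
X(t)\le x+\int_s^tD+\nu\sqrt{t-s+\eta}.
\]
\item Suppose that $X$ is a right-continuous step function and $x\ge0$. Let $\gamma,\lambda>0$ satisfy $\nu^2\le\gamma\lambda^2$ and $\eta\gamma\le1/2$. Assume that $D\le-\gamma X$ at all times in $[t_0,\tau)$ at which $\lambda\le X\le x+2\lambda$. Then
\[
X(t)\le xe^{-\gamma(t-t_0)}+2\lambda\qquad\text{on }[t_0,\tau].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s$ be the supremum of the times $s'\in[t_0,t]$ with $X(s')\le x$. Apply \eqref{eq:noise} on $[s',t]$ and let $s'\to s$ through such times.

(b) Let $B(t)=xe^{-\gamma(t-t_0)}+\lambda$. Let $t_1$ be the first time after $t_0$ at which $X>x+2\lambda$, or $\tau$ if there is none. On $[t_0,t_1)$, whenever $X>B$, the drift of $X-B$ is at most $-\gamma B+\gamma(B-\lambda)=-\gamma\lambda$. By (a), on $[t_0,t_1]$ we have
\[
X-B\le\sup_{z\ge0}\bigl(\nu\sqrt{z+\eta}-\gamma\lambda z\bigr)\le\frac{\nu^2}{4\gamma\lambda}+\gamma\lambda\eta\le\lambda .
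\]
In particular $X(t_1)\le x+2\lambda$, so $t_1=\tau$.
\end{proof}

Every use of (b) will have $\gamma=O(1)$ and $\gamma\lambda^2\gtrsim\alpha\eps^2$, so its two numerical conditions hold by \eqref{eq:hyp-eta} and \eqref{eq:nu}. The resulting waiting times are negligible: since $a_pS_p\gtrsim d/\log d$ by Lemma~\ref{lem:init}(a),
\begin{equation}\label{eq:short}
L\log d/a_p=o(\Delta S_p)\qquad(p\le P_*).
\end{equation}

\subsection{Convergence Guarantees}

A statement about an interval $[s,\tau]$ is vacuous if $s>\tau$.

\subsubsection{Tangent Dynamics}

\begin{lemma}[Directional convergence]\label{lem:direction}
For each $p\le P_*$ there is a time $s_p\le(1+o(\Delta))S_p$ such that
\[
u_{pp}\ge1-\eps\ \text{ on }[s_p,\tau],\qquad a_p\int_0^{\min(s_p,\tau)}\phi(u_{pp})=O(\log d).
\]
\end{lemma}

\begin{proof}
Write $X=u_{pp}$ and $x=X(0)\in[d^{-1/2},\rho]$. Let $t_p$ be the first time that $X$ leaves $(0,1/2)$, or $\tau$ if that is earlier. The function $F(z)=\beta z^{2I-1}(1-z^2)$ is increasing on $[0,1/2]$.

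By \eqref{eq:Du}, $D[X]\ge a_pF(X)-O(E+\nu^2dX)$ on $[0,t_p)$. If $X\le\rho$, then $\nu^2dX\le E$. Otherwise $\nu^2dX\le\nu^2d^IX^{2I-1}=o(\Delta)a_pF(X)$. By \eqref{eq:omega}, there is thus $\theta=o(\Delta)$ such that
\begin{equation}\label{eq:lower}
X(t)\ge Y(t):=x-\omega+(1-\theta)a_p\int_0^tF(X)\qquad\text{on }[0,t_p].
\end{equation}
As $Y>0$, the exit cannot occur at the lower end. Moreover $\dot Y\ge(1-\theta)a_pF(Y)$ almost everywhere on $[0,t_p)$. Using $(1-z^2)^{-1}\le1+z$ on $[0,1/2]$, we obtain
\[
(1-\theta)a_pt_p\le\int_{x-\omega}^{1/2}\frac{dz}{F(z)}\le\frac{1+O(\rho)}{(2I-2)\beta(x-\omega)^{2I-2}} .
\]
Hence $t_p\le(1+o(\Delta))S_p$. Since $Y(t_p)\le1$ and $\phi\le F/\beta$ on $[0,1/2]$, \eqref{eq:lower} also gives $a_p\int_0^{t_p}\phi(X)=O(1)$.

If $t_p<\tau$, then $1-X(t_p)\le1/2$. Whenever $\eps/3\le1-X\le3/4$, \eqref{eq:Du} and \eqref{eq:errors} give
\[
D[1-X]\le-\gamma(1-X),\qquad\gamma=a_p\psi(1/4)/2 .
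\]
Lemma~\ref{lem:compare}(b), with $\lambda=\eps/3$, shows that $1-X\le\eps$ from time $s_p:=t_p+\gamma^{-1}\log(3/\eps)$ onward. If $t_p=\tau$, we define $s_p$ by the same formula. In both cases $s_p-t_p=O(\log d/a_p)$, so the remaining claims follow from \eqref{eq:short} and $\phi\le1$.
\end{proof}

\subsubsection{Radial Dynamics}

\begin{lemma}[Norms]\label{lem:norm}
The following hold on $[0,\tau]$, for all $p\le P_*$.
\begin{enumerate}[(a),leftmargin=*]
\item Every neuron $k>P_*$ is small, and neuron $p$ is small up to time $s_p$.
\item $r_p\le2a_p$.
\item $r_p=a_p(1+O(L\eps))$ from time $(1+\Delta/4)S_p$ onward.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:errors} and \eqref{eq:omega}, the noise and the error term in \eqref{eq:Dr} contribute $o(1)$ to $\log r_k$ over the whole run. So, at the times covered by (a), Lemma~\ref{lem:direction} gives $\log r_k\le\log\sigma_0^2+O(\log d)$. The implied constant does not depend on $C$, and (a) follows for large $C$. Since $\sigma_1^2\bar S=o(1)$, \eqref{eq:Dr} then gives $r_p(s_p)\ge\sigma_0^2/e$, provided $s_p\le\tau$.

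Let $X=\log(r_p/a_p)$. Whenever $X\ge\eps$, we have
\[
D[X]\le4a_p(1-e^X)+o(\alpha\eps)\le-a_pX .
\]
As $X(0)\le0$, Lemma~\ref{lem:compare}(b) gives $X\le2\eps$ throughout. This proves (b) and the upper bound in (c).

Now let $X=\log(a_p/r_p)$, so that $X(s_p)\le L+1$. After $s_p$ we have $\phi(u_{pp})=1-O(\eps)$. Whenever $0\le X\le2L$, concavity of $1-e^{-X}$ gives
\[
D[X]\le-4a_p(1-e^{-X})+O(a_p\eps)\le-a_pX/L+O(a_p\eps).
\]
Apply Lemma~\ref{lem:compare}(b) with $\gamma=a_p/(2L)$ and $\lambda$ a large constant times $L\eps$. It gives $X=O(L\eps)$ after a further time $O(L\log d/a_p)$, which is before $(1+\Delta/4)S_p$ by \eqref{eq:short}.
\end{proof}

\subsection{Maintaining the Induction Hypothesis}

Lemmas~\ref{lem:direction} and~\ref{lem:norm} show that part (ii) of the hypothesis holds at $\tau$. For part (i), we first check that a learned teacher no longer attracts other students.

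\begin{lemma}[Deflation]\label{lem:deflation}
Let $l\le P_*$ and $k\ne l$. On $[(1+\Delta/4)S_l,\tau)$ we have $a_l\psi(u_{kl})-J_{kl}=O(E)$.
\end{lemma}

\begin{proof}
After time $s_l$ we have $1-u_{ll}\le\eps\le1/d$ and $c_l\asymp a_l$. So \eqref{eq:b} becomes
\[
b_l=-c_l(u_l-e_l)+O(a_l/d).
\]
Insert this, and \eqref{eq:b} for $b_k$, into Lemma~\ref{lem:noise}. As $\nu^2d\le\alpha/d$, we get
\begin{align*}
D[u_{lk}]&=-c_lu_{lk}+O(a_l/d)\qquad\text{if }k\le P_*,\\
D[\xi_{kl}]&=-(c_l+c_ku_{kk})\,\xi_{kl}+c_ku_{lk}+O(a_l/d).
\end{align*}
We apply Lemma~\ref{lem:compare}(b) with $x=1$ and $\gamma\asymp a_l$, first to $\pm u_{lk}$ (if $k\le P_*$) and then to $\pm\xi_{kl}$. The first application, with $\lambda\asymp1/d$, gives $|u_{lk}|=O(1/d)$ after a time $O(\log d/a_l)$. From then on $c_ku_{lk}=O(A/d)$. Since $c_ku_{kk}\ge0$, the second application, with $\lambda\asymp A/(a_ld)$, gives
\[
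a_l|\xi_{kl}|=O(A/d)=O(A\rho^2)
\]
after another such time. By \eqref{eq:short}, this holds from $(1+\Delta/4)S_l$ onward.

At these times neuron $l$ is large and $r_lu_{ll}=a_l(1+O(L\eps))$, by Lemma~\ref{lem:norm}(c). Also $\ip{u_k}{u_l}=u_{kl}+\xi_{kl}$, and each of $|u_{kl}|$, $|\xi_{kl}|$ and $L\eps$ is at most $\rho$. The mean value theorem gives
\[
a_l\psi(u_{kl})-J_{kl}=O\bigl(a_l|\xi_{kl}|\rho^{2I-2}+a_lL\eps\rho^{2I-1}\bigr)=O(A\rho^{2I}).\qedhere
\]
\end{proof}

\begin{lemma}[Small overlaps]\label{lem:small}
Part (i) of Induction Hypothesis~\ref{ih} holds at $\tau$.
\end{lemma}

\begin{proof}
Fix $(k,q)$. Let $p=\min(k,q,P_*)$, so that $(k,q)$ is available in round $p$. Put
\[
x=\max\bigl(|u_{kq}(0)|,\tfrac12d^{-1/2}\bigr),\qquad
t_*=\begin{cases}(1-\Delta/256)S_p&\text{if }(k,q)=(p,p),\\(1+\Delta/4)S_p&\text{otherwise.}\end{cases}
\]
In the first case $a_qx^{2I-2}=\mu_p$. In the second, $a_qx^{2I-2}\le\mu_p/(1+\Delta)$ by Lemma~\ref{lem:init}(b) and (c). In both cases,
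\begin{equation}\label{eq:deadline}
(2I-2)\beta a_qx^{2I-2}\,t_*\le1-\Delta/256 .
\end{equation}

Suppose that $\tau>t_*$. If $(k,q)=(p,p)$, there is nothing to prove. Otherwise $p<P_*$, because $\tau\le(1+\Delta/4)S_{P_*}$. If $k=p<q$, then $|u_{kq}(\tau)|\le\sqrt{2\eps}\le\rho$ by Lemma~\ref{lem:direction}. We may therefore assume that $\tau\le t_*$ or $q=p<k$. Either way, $|u_{kq}|\le\rho$ on $[0,\tau)$.

Let $X=\pm u_{kq}$, with either sign, and consider a time before $\tau$ at which $X>x$. If $q\ne k$ is a large neuron, then $\pm\ip{u_k}{u_q}\ge x-\sqrt{2\eps}\ge0$. Hence $\pm J_{kq}\ge0$ in all cases. Since $c_ku_{kk}X\ge0$ as well, \eqref{eq:Du} gives
\[
D[X]\le a_q\psi(X)+O(E).
\]
After $t_*$, Lemma~\ref{lem:deflation} improves this to $D[X]\le O(E)$. Write $X_+=\max(X,0)$. By Lemma~\ref{lem:compare}(a) and \eqref{eq:omega},
\[
X(t)\le Y(t):=x+\omega+a_q\int_0^{\min(t,t_*)}\psi(X_+)\qquad\text{on }[0,\tau].
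\]
Before $\tau$ we have $\psi(X_+)\le(1+O(\rho^2))\beta Y^{2I-1}$. So $Y^{2-2I}$ decreases at rate at most $(1+o(\Delta))(2I-2)\beta a_q$ until $t_*$, and is constant afterwards. Since $\omega=o(\Delta)x$, \eqref{eq:deadline} yields
\[
Y(\tau)^{2-2I}\ge x^{2-2I}\bigl(\Delta/256-o(\Delta)\bigr)\ge x^{2-2I}\Delta/512 .
\]
As $x^2\le4\log d/d$, we conclude that $X(\tau)\le Y(\tau)\le\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The events of Lemmas~\ref{lem:init} and~\ref{lem:noise} both occur with probability at least $1-\delta$. On them the induction hypothesis holds at $\tau$. Hence $\tau=\eta T_{\max}$, and the hypothesis holds on all of $[0,\eta T_{\max}]$.

Parts (a) and (c) follow directly from the hypothesis, since $\rho^2\le d^{-1/2}$ and $\rho<1-\eps$. Part (b) follows from Lemmas~\ref{lem:direction} and~\ref{lem:norm}(c), since $(1-\eps)^2\ge1-\eps_D$ and $\eps_R\ge KL\eps_D$.

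For (d), expand the loss as
\[
2\Loss=1-2\sum_{k,q}r_ka_q\phi(u_{kq})+\sum_{k,l}r_kr_l\phi(\ip{u_k}{u_l}).
\]
The terms involving a small neuron add up to $O(m\sigma_1^2A)=O(d^{-I})=O(\eps)$. A large neuron $k$ is within $\sqrt{2\eps}$ of $e_k$, so the remaining off-diagonal terms add up to $O(A^2\eps^I)$. This is $O(\eps)$ because $A^2\le P\le d$. On the diagonal, $\phi(u_{pp})=1-O(\eps)$ and $\sum_{p\text{ large}}r_pa_p\le2$. Therefore
\[
2\Loss=1-\sum_{p\text{ large}}\bigl(a_p^2-(a_p-r_p)^2\bigr)+O(\eps).
\]
Each summand lies in $[0,a_p^2]$, since $0\le r_p\le2a_p$. By part (c), it is absent when $n\le(1-\Delta/256)T_p$. By Lemma~\ref{lem:norm}(c), it is present and equals $a_p^2(1-O(L^2\eps^2))$ when $n\ge(1+\Delta/4)T_p$. Since $L^2\eps\le1$ and $\sum_pa_p^2=1$, both bounds in (d) follow.
\end{proof}

\end{document}
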